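# Multiscale Data Acquisition for Personalized Recommendations with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation platform must learn, from few experiments, which items are nearly best for each of its users. Cao and Leng (2025) model this task as identifying a $(K,\varepsilon^H,\varepsilon^L)$-optimal set in a transductive linear bandit whose parameter varies with $q$ user features. At accuracy $\gamma$, their worst-case sample bound grows as $\rho^{1+q/2}\gamma^{-q-2}$, where $\rho$ is the transductive design value. We propose the multiscale acquisition tree (MAT), which estimates each comparison by pooling users at several scales. MAT replaces $\rho^{1+q/2}$ with a new design value $\Gamma$. For items of bounded norm, $\Gamma$ is at most a constant times $\rho$, and it can stay bounded while $\rho$ diverges. When capacity is not binding and $\varepsilon^L\le\varepsilon^H/2$, we prove that $\Gamma$ determines the high-accuracy minimax complexity for every pair of item sets. The bounds match, including the logarithm, up to constants that depend only on $q$. When $\varepsilon^H/\gamma$ is bounded, MAT is also optimal instance by instance away from the boundary of the model, up to logarithmic factors and a start-up cost.

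**Keywords:** pure exploration • transductive bandits • experimental design • user heterogeneity • minimax optimality

## 1. Introduction

A short-form video platform serves its users from a catalog that turns over quickly. It can experiment on today's videos, called cards, but must recommend from tomorrow's. Every experimental impression has a cost, so the platform needs to know how many impressions reliable personalization requires.

Cao and Leng (2025) formalize this question. Each user should receive at most $K$ cards, including all cards within $\varepsilon^L$ of her best card and none that is more than $\varepsilon^H$ below it. Their adaptive acquisition tree (AAT) divides users into bins and runs an elimination procedure in each bin. Suppose that cards have norm at most one and that preferences change at rate at most $L$ along $q$ user features. In the worst case, their main result (Theorem 3(II)) gives a bound whose leading term is

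$$\rho^{1+q/2}L^q\gamma^{-q-2} \tag{1}$$

times a logarithm. Here $\gamma$ is the required accuracy and $\rho$ is the design value of Fiez et al. (2019). They show that their bound is nearly optimal when all users are alike. For heterogeneous users, it has two sources of loss.

First, their analysis allows least squares to magnify the preference differences inside a bin by $\sqrt\rho$. Bins must shrink by that factor in each of $q$ directions. This is expensive because $\rho$ is often of the order of the card dimension, and their application has 73 card features and six user features.

Second, one bin is used for the whole preference vector. A feature that enters a comparison with a small weight can be averaged over many users at little cost in bias. If that feature is also hard to measure, learning it again in every small bin wastes most of the budget.

In this paper, we remove both losses and prove matching lower bounds. We make three contributions.

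I. We develop MAT, whose leading term is $\Gamma L^q\gamma^{-q-2}$ times a logarithm (Theorem 2). The value $\Gamma$ has an explicit spectral formula. Up to constants depending on $q$, the gain over (1) is at least $\rho^{q/2}$, and it can be as large as $\rho^{1+q/2}$.

II. We prove that this rate, including its logarithm, is minimax optimal at high accuracy for every pair of card sets (Theorem 3). The result assumes that capacity is not binding and that $\varepsilon^L\le\varepsilon^H/2$. The second condition can be dropped for affinely independent target cards.

III. We compare MAT with the best valid policy for each individual instance (Theorem 4). The comparison holds for any user space and capacity. For instances away from the boundary of the model, MAT loses only a power of $\varepsilon^H/\gamma$, logarithmic factors, and a start-up cost.

Section 2 discusses earlier work. Section 3 sets up the model and the estimator. Section 4 presents MAT and its sample complexity, Section 5 establishes optimality, and Section 6 lists open questions. All proofs are in the appendix.

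## 2. Literature Review

Our work draws on pure exploration in bandits and on methods for pooling heterogeneous observations.

### 2.1. Multi-armed Bandits

Soare et al. (2014) and Fiez et al. (2019) connect linear best-arm identification to experimental design. We use their scheme of elimination in epochs, in the form given by Cao and Leng (2025). Mason et al. (2020) study the identification of all $\varepsilon$-good arms, and Li et al. (2025) treat its linear and misspecified versions. Maiti et al. (2026) give minimax bounds for finding one $\varepsilon$-best arm. Apart from Cao and Leng (2025), these papers seek a single answer rather than one per user.

Camilleri et al. (2021) combine randomized designs, inverse propensity weights, and robust means to avoid rounding. Xiong et al. (2024) use randomization to estimate the average of a changing parameter. We borrow this technique, and it accounts for the removal of the first loss above.

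With contexts, Li et al. (2022) obtain instance-optimal guarantees for the average value of a policy. Shen et al. (2021) study selection when rewards are linear in the covariates. The closest nonparametric result is that of Guan and Jiang (2018), who find a nearly best arm at every context with $\widetilde O(d\gamma^{-q-2})$ samples for $d$ unstructured arms. The exponent of $\gamma$ is therefore known. To our knowledge, neither the optimal dependence on the card sets nor an instance-wise characterization has been obtained for the present model.

### 2.2. Partitioning and Pooling Methods

Adaptive partitions of the context space are standard in regret minimization (Perchet and Rigollet 2013, Slivkins 2014). Statistically, our model is a varying-coefficient regression, for which Fan and Zhang (1999) use different bandwidths for coefficients of different smoothness. In our problem, the need for different bandwidths comes from the geometry of the cards.

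Our estimator balances worst-case bias against variance, following Sacks and Ylvisaker (1978). Its dual form is an instance of the modulus of continuity of Donoho (1994). Mutný and Krause (2022) study bias-aware designs in kernel spaces. The dyadic decomposition behind $\Gamma$ is in the spirit of real interpolation (Lions and Peetre 1964).

## 3. Model

### 3.1. Problem Setup

Users arrive independently from a distribution $\mathcal D$ on $\mathcal U\subseteq[0,1]^q$, where $q\ge1$. The exploration set $\mathcal X$ and the target set $\mathcal Z$ are finite subsets of $\mathbb R^d$. The set $\mathcal X$ spans $\mathbb R^d$, $|\mathcal Z|\ge2$, and all cards have Euclidean norm at most $\beta$.

When user $U_t$ arrives, the platform either passes or acquires a sample. To acquire a sample, it shows a card $X_t\in\mathcal X$ and observes

$$R_t=X_t^\top\theta(U_t)+\epsilon_t .$$

The cost $N$ is the number of acquired samples.¹

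**Assumption 1 (Boundedness).** *For all $x\in\mathcal X\cup\mathcal Z$ and $u\in\mathcal U$, $|x^\top\theta(u)|\le1$. Given everything that precedes $R_t$, the noise $\epsilon_t$ has mean zero and variance at most one.*

**Assumption 2 (Preference Variation).** *For a known $L>0$ and all $u,u'\in\mathcal U$, $\|\theta(u)-\theta(u')\|\le L\|u-u'\|_\infty$.*

These conditions follow from those of Cao and Leng (2025).² Let $\mathcal F$ be the class of maps $\theta$ that satisfy them. This class is convex and symmetric. Throughout, $\|\cdot\|$ is the Euclidean norm, and $c_q,C_q$ are positive constants that depend only on $q$.

Let $z^*(u)$ be a best target card for user $u$, and let $\Delta(z;u)=(z^*(u)-z)^\top\theta(u)$. Fix $0\le\varepsilon^L<\varepsilon^H\le1$, $K\ge1$, and $\delta\in(0,1/4]$.

**Definition 1 (Optimal Set; Cao and Leng 2025).** A set $S\subseteq\mathcal Z$ is $(K,\varepsilon^H,\varepsilon^L)$-optimal for $u$ if $|S|\le K$ and

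$$\{z:\Delta(z;u)\le\varepsilon^L\}\subseteq S\subseteq\{z:\Delta(z;u)\le\varepsilon^H\}.$$

An output is *correct* if it assigns such a set to every user.

**Definition 2 (Soundness and Cost).** A policy $\pi$ is *$\delta$-sound* if, for every $\theta\in\mathcal F$, it stops with an incorrect output with probability at most $\delta$. Its cost $N(\pi;\theta)$ is the least $n$ such that, with probability at least $1-\delta$, it stops with a correct output after at most $n$ samples.

Let $\Delta^K(u)$ be the gap of the $(K+1)$st best card, with $\Delta^K(u)=\infty$ if $K\ge|\mathcal Z|$. Define

$$\gamma=\min\Big\{\varepsilon^H-\varepsilon^L,\ \inf_u\Delta^K(u)-\varepsilon^L\Big\},\qquad \bar l=\lfloor\log_2(1/\gamma)\rfloor .$$

As for AAT, the sample bounds require $\gamma>0$. We also write

$$\mathcal S_l^*(u)=\{z\in\mathcal Z:\Delta(z;u)\le\varepsilon^L+2^{-l}\},\qquad \mathcal Y(S)=\{z-z':z,z'\in S,\ z\ne z'\}.$$

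### 3.2. Learning with Multiscale Pooling

At depth $k$, partition $[0,1]^q$ into dyadic cubes of side $2^{-k}$. A *bin* $\mathcal B$ of depth $k$ is a nonempty intersection of such a cube with $\mathcal U$, and $\omega(\mathcal B)=2^{-k}$. We assume that every bin has positive probability. Bins form a tree in which each node has at most $2^q$ children.

Consider a finite subtree whose leaves partition $\mathcal U$. For leaves $\mathcal B$ and $\mathcal C$, let $\omega(\mathcal B,\mathcal C)$ be the side length of their deepest common ancestor, with $\omega(\mathcal B,\mathcal B)=\omega(\mathcal B)$. An *allocation* $\mu$ assigns a mass $\mu(\mathcal C,x)\ge0$ to each leaf and exploration card. Its total mass is $|\mu|$.

To estimate $y^\top\theta(u)$ for users in $\mathcal B$, we combine data from all leaves. For weights $\alpha(\mathcal C,x)$ on the support of $\mu$, define

$$\operatorname{bias}(\alpha)=L\sum_{\mathcal C}\omega(\mathcal B,\mathcal C)\Big\|\sum_x\alpha(\mathcal C,x)x\Big\|,\qquad \operatorname{sd}(\alpha)^2=\sum_{\mathcal C,x}\frac{\alpha(\mathcal C,x)^2}{\mu(\mathcal C,x)} .$$

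The *width* of the comparison $y\neq0$ in $\mathcal B$ is

$$W(y,\mathcal B;\mu)=\min\Big\{\operatorname{bias}(\alpha)+\operatorname{sd}(\alpha):\ \sum_{\mathcal C,x}\alpha(\mathcal C,x)x=y\Big\}, \tag{2}$$

with $W=\infty$ if no weights are feasible. The minimization divides $y$ among the leaves. Its large components are assigned to nearby users, while small components that are hard to measure are spread widely.

Data are collected in *blocks*. A block draws $n=\lceil16|\mu|\rceil$ independent requests $(\mathcal C_i,X_i)$ from $\mu/|\mu|$. An arriving user fills the first unfilled request for her leaf and is passed if there is none. With $\alpha$ optimal in (2), the block estimate is

$$\frac{|\mu|}{n}\sum_{i=1}^n\frac{\alpha(\mathcal C_i,X_i)}{\mu(\mathcal C_i,X_i)}R_i .$$

Let $\hat r(y,\mathcal B)$ be a median of the estimates from $M$ consecutive blocks. The same blocks serve all pairs $(y,\mathcal B)$.

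**Theorem 1 (Prediction Error Bound).** *Under Assumptions 1 and 2, if $W(y,\mathcal B;\mu)<\infty$, then with probability at least $1-e^{-M/8}$,*

$$\sup_{u\in\mathcal B}|\hat r(y,\mathcal B)-y^\top\theta(u)|\le W(y,\mathcal B;\mu).$$

The width also measures the largest change in preferences that the allocation could fail to detect.

**Proposition 1 (Dual Form).** *$W(y,\mathcal B;\mu)$ is the supremum of $y^\top v$ over vectors $v$ and $(v_{\mathcal C})$ satisfying*

$$\|v_{\mathcal C}-v\|\le L\,\omega(\mathcal B,\mathcal C)\ \text{ for every leaf }\mathcal C,\qquad \sum_{\mathcal C,x}\mu(\mathcal C,x)(x^\top v_{\mathcal C})^2\le1. \tag{3}$$

### 3.3. Optimal Set Identification

Each leaf carries an active set $\hat{\mathcal Z}(\mathcal B)$ and is either *open* or *closed*. Epoch $l$ works at accuracy $e_l=2^{-l-2}$. It removes from an open leaf every card $z$ for which some other active card $z'$ satisfies

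$$\hat r(z'-z,\mathcal B)>\varepsilon^L+e_l . \tag{4}$$

**Proposition 2 (Removal Step).** *Suppose that*

$$\{z:\Delta(z;u)\le\varepsilon^L\}\subseteq\hat{\mathcal Z}(\mathcal B)\subseteq\mathcal S_l^*(u)\quad\text{for all }u\in\mathcal B. \tag{5}$$

*If $|\hat r(y,\mathcal B)-y^\top\theta(u)|\le e_l$ for all $u\in\mathcal B$ and $y\in\mathcal Y(\hat{\mathcal Z}(\mathcal B))$, then after the removal, (5) holds with $l+1$ in place of $l$.*

## 4. Algorithm: Multiscale Acquisition Tree

### 4.1. Key Components

**4.1.1. Splitting.** In epoch $l$, open leaves are split until each satisfies

$$L\,\operatorname{diam}(\hat{\mathcal Z}(\mathcal B))\,\omega(\mathcal B)\le e_l/2 . \tag{6}$$

Children are open and inherit the active set of their parent.

**4.1.2. Allocation.** MAT solves one design problem for the whole tree:

$$\mu_l\in\arg\min\big\{|\mu|:\ W(y,\mathcal B;\mu)\le e_l\text{ for all open }\mathcal B\text{ and }y\in\mathcal Y(\hat{\mathcal Z}(\mathcal B))\big\}. \tag{7}$$

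Closed leaves may also be sampled. By Proposition 1, the feasible set is an intersection of half-spaces, so (7) is a convex problem. Appendix A.3 shows that it has a solution.

**4.1.3. Stopping.** At the start of epoch $l$, a leaf closes if it has at most one active card. It also closes if it has at most $K$ active cards and $2^{-l}\le\varepsilon^H-\varepsilon^L$.

### 4.2. Algorithm

Let $\delta_l=\delta/(2(l+2)^2)$.

**Algorithm 1 (MAT).** Start with the single open leaf $\mathcal U$ and $\hat{\mathcal Z}(\mathcal U)=\mathcal Z$. For $l=-1,0,1,\dots$:

1. Close leaves as in Section 4.1.3. If none remains open, stop and give each user the active set of her leaf.
2. Split open leaves until (6) holds. Let $o_l$ be the number of open leaves.
3. Compute $\mu_l$ from (7).
4. Collect $M_l=\lceil8\log(o_l|\mathcal Z|^2/\delta_l)\rceil$ new blocks under $\mu_l$.
5. Apply (4) simultaneously to all active cards in every open leaf.

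### 4.3. Sample Complexity

For a distribution $\lambda$ on $\mathcal X$, let $V(\lambda)=\sum_x\lambda_xxx^\top$. For $\sigma\ge0$, let $\Pi_\lambda(\sigma)$ be the orthogonal projection onto the eigenspaces of $V(\lambda)$ with eigenvalue greater than $\sigma$. Then

$$\|v\|_{V(\lambda)}^2:=v^\top V(\lambda)v=\int_0^\infty\|\Pi_\lambda(\sigma)v\|^2\,d\sigma. \tag{8}$$

The usual design value is $\rho(\mathcal Y)=\min_\lambda\max_{y\in\mathcal Y}\|y\|^2_{V(\lambda)^{-1}}$. Equivalently, it is the smallest constant for which some $\lambda$ satisfies $(y^\top v)^2\le\rho(\mathcal Y)\|v\|^2_{V(\lambda)}$ for all $y\in\mathcal Y$ and all $v$. Heterogeneity changes the exponent in (8).

**Definition 3 (Multiscale Design Value).** Let

$$E_\lambda(v)=\int_0^\infty\|\Pi_\lambda(\sigma)v\|^{q+2}\,d\sigma .$$

The value $\Gamma(\mathcal Y)$ is the smallest nonnegative constant for which some $\lambda$ satisfies

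$$|y^\top v|^{q+2}\le\Gamma(\mathcal Y)\,E_\lambda(v)\quad\text{for all }y\in\mathcal Y,\ v\in\mathbb R^d .$$

The smallest constant exists because $E_\lambda(v)$ is continuous in $\lambda$, by dominated convergence, and the simplex is compact. We abbreviate $\rho=\rho(\mathcal Y(\mathcal Z))$ and $\Gamma=\Gamma(\mathcal Y(\mathcal Z))$.

**Proposition 3 (Comparison of Design Values).** *If $\|y\|\le D$ for all $y\in\mathcal Y$, then $\Gamma(\mathcal Y)\le4(2D)^q\rho(\mathcal Y)$.*

The following quantities describe the instance at epoch $l$:

$$\bar\rho_l=\sup_u\rho(\mathcal Y(\mathcal S_l^*(u))),\qquad \mathcal Y_l=\bigcup_u\mathcal Y(\mathcal S_l^*(u)),$$

$$D_l=\sup_u\operatorname{diam}\mathcal S_l^*(u),\qquad \tilde m_l=\max\Big\{1,\max_{-1\le j\le l}(2^{j+4}LD_j)^q\Big\}.$$

Set $\Lambda_0=\log(|\mathcal Z|(2+L\beta)/\gamma)$ and $\Lambda=\Lambda_0+\log(1/\delta)$.

**Theorem 2 (Sample Complexity).** *Under Assumptions 1 and 2, MAT is $\delta$-sound. If $\gamma>0$, then with probability at least $1-\delta$ it returns a correct output after*

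$$N\le\sum_{l=-1}^{\bar l}\lceil16\tau_l\rceil\,\big\lceil8\log(\tilde m_l|\mathcal Z|^2/\delta_l)\big\rceil$$

*samples, where $\tau_l$ is the smaller of the following two quantities.*

I. *Pooling within leaves:* $\ 4e_l^{-2}\,\tilde m_l\,\bar\rho_l$.

II. *Pooling across scales:* $\ 16e_l^{-2}\rho(\mathcal Y_l)+64(32L)^qe_l^{-q-2}\,\Gamma(\mathcal Y_l)$.

*In particular, on the same event,*

$$N\le C_q\Lambda\left(\frac{\rho}{\gamma^2}+\frac{\Gamma L^q}{\gamma^{q+2}}+\log\frac4\gamma\right). \tag{9}$$

Part I can be compared with the AAT bound epoch by epoch.³ That bound charges at least order $4^lm_l\bar\rho_l$ times a logarithm, with

$$m_l=\big(2^{l+5}L\beta\sqrt{\bar\rho_l}\big)^q .$$

Because $D_j\le2\beta$, we have $\tilde m_l\le\max\{1,(2^{l+5}L\beta)^q\}$, so the factor $\bar\rho_l^{\,q/2}$ disappears. Small design values cause no loss either, since $D_j\le\beta\sqrt{\bar\rho_j}$ gives $\tilde m_l\le\max\{1,\max_{j\le l}m_j\}$. The additional per-bin terms $\bar n_l$ and $\nu(\epsilon)$ of the AAT bound are absent.

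Part II goes further. The homogeneous cost $\rho\gamma^{-2}$ is paid once for the whole population, and only $\Gamma$ multiplies the number of user segments. Two examples show the size of this gain. Both are verified in Appendix A.4.

**Example 1 (Features of Unequal Strength).** Let $\mathcal X=\mathcal Z=\{a_j\mathbf e_j:1\le j\le d\}$, with $d\ge2$ and $0<a_j\le1$. Then $\rho=2d$, while

$$\sum_ja_j^q\le\Gamma\le2^{q+2}\sum_ja_j^q .$$

Take $a_j=j^{-2/q}$. The worst-case coefficient of $L^q\gamma^{-q-2}$ is of order $d^{1+q/2}$ in the AAT bound, of order $d$ in Part I, and of order one in Part II.

**Example 2 (An Emerging Topic).** Let $0<b<1$ and $\eta=b^{(q+2)/2}$. Take $\mathcal X=\{(1,\eta),(1,-\eta)\}$ and $\mathcal Z=\{(0,0),(1,b)\}$, so the second feature is barely present during exploration. Then $\rho\ge b^{-q}$, but $\Gamma\le2^{q+2}$. Thus $\rho/\Gamma$ is unbounded even in dimension two.

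**Remark 1.** If only one user $u$ matters, close every leaf that does not contain her. The proof of Part I then gives $|\mu_l|\le4e_l^{-2}\rho(\mathcal Y(\mathcal S_l^*(u)))$ with $o_l=1$. Up to a constant, this is the leading term of the single-user bound for AAT, without its additional terms.

**Remark 2.** Suppose that $\mathcal D$ is uniform on $[0,1]^q$. The allocation used to prove Part II, formed with $\mathcal Y(\mathcal Z)$ in place of $\mathcal Y_l$, draws each leaf with probability $\mathcal D(\mathcal C)$ and draws the card independently. Under this allocation every arrival can generate her own request. No user is passed, so (9) and Theorem 3 below also hold when all arrivals are counted.

## 5. Optimality Guarantees

In this section, the noise is independent and standard normal.⁴

### 5.1. Worst-Case Benchmark

**Theorem 3 (Minimax Optimality).** *Let $\mathcal U=[0,1]^q$ and $K\ge|\mathcal Z|$, so that $\gamma=\varepsilon^H-\varepsilon^L$. Suppose that $\varepsilon^L\le\varepsilon^H/2$ or that $\mathcal Z$ is affinely independent. There is $\varepsilon_0=\varepsilon_0(\mathcal X,\mathcal Z,L,q)>0$ such that, for all $\varepsilon^H\le\varepsilon_0$ and $\delta\le1/4$,*

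$$c_q\frac{\Gamma L^q}{\gamma^{q+2}}\log\frac1{\gamma\delta}\ \le\ \inf_\pi\sup_{\theta\in\mathcal F}N(\pi;\theta)\ \le\ \sup_{\theta\in\mathcal F}N(\mathrm{MAT};\theta)\ \le\ C_q\frac{\Gamma L^q}{\gamma^{q+2}}\log\frac1{\gamma\delta}.$$

The constants do not involve the card sets. Hence $\Gamma$ captures the entire effect of card geometry on the minimax rate. The lower bound covers fully adaptive policies, and its proof applies even if the platform can choose its users.

### 5.2. Instance-Wise Benchmark

Worst-case rates ignore favorable structure, such as near ties that occur in only a small part of the population. To account for it, define

$$N^*(\theta)=\inf\{N(\pi;\theta):\pi\text{ is }\delta\text{-sound}\}.$$

The competing policy may be designed specifically for $\theta$.

**Theorem 4 (Instance Optimality).** *Let $\mathcal U$ and $K$ be arbitrary. Suppose that $2\theta\in\mathcal F$ and $\gamma>0$, and let $\kappa=\varepsilon^H/\gamma$. With probability at least $1-\delta$, MAT returns a correct output and*

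$$N\le C_q\,\kappa^{q+2}\Big[\Lambda_0^3\,N^*(\theta)+\Lambda_0\Lambda\,\rho(\mathcal X\cup\mathcal Z)(1+L\beta)^q\Big].$$

The condition $2\theta\in\mathcal F$ leaves room to perturb $\theta$ within the model. The second term is a start-up cost for learning all rewards to constant accuracy. For fixed $\kappa$, it depends on $\gamma$ only through logarithms.

We have $\kappa\le2$ whenever $\varepsilon^L\le\varepsilon^H/2$ and $\Delta^K(u)\ge\varepsilon^H$ for all users. Theorem 4 does not give near-optimality when $\gamma$ is much smaller than $\varepsilon^H$, although Theorem 2 still applies there.

## 6. Conclusion

Pooling users at several scales reduces the leading coefficient in the sample complexity of personalized set identification from $\rho^{1+q/2}$ to $\Gamma$. Under the conditions of Theorem 3, no policy can improve the resulting rate. The same algorithm is nearly optimal on individual instances under the conditions of Theorem 4.

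Three questions remain. The first is the exact complexity when the capacity margin or the slack $\varepsilon^H-\varepsilon^L$ is much smaller than $\varepsilon^H$. The second is what can be certified when $L$ is unknown. The third is practical: the size of (7) grows with the number of leaves, and we have not evaluated MAT empirically.

## Appendix. Proofs

### A.1. Proof of Theorem 1

Let $\alpha$ be optimal in (2). Put $a_{\mathcal C}=\sum_x\alpha(\mathcal C,x)x$, $\bar\theta(\mathcal C)=\mathbb E[\theta(U)\mid U\in\mathcal C]$, and $\bar r=\sum_{\mathcal C}a_{\mathcal C}^\top\bar\theta(\mathcal C)$. Since $\sum_{\mathcal C}a_{\mathcal C}=y$, every $u\in\mathcal B$ satisfies

$$|\bar r-y^\top\theta(u)|\le\sum_{\mathcal C}\|a_{\mathcal C}\|\,\|\bar\theta(\mathcal C)-\theta(u)\|\le\operatorname{bias}(\alpha).$$

Condition on the history before a block. Let $w_i=|\mu|\alpha(\mathcal C_i,X_i)/\mu(\mathcal C_i,X_i)$, so that $\mathbb Ew_i^2=|\mu|\operatorname{sd}(\alpha)^2$. Given the requests, the users $U_i$ who fill them are independent with laws $\mathcal D(\cdot\mid\mathcal C_i)$. The variables $w_iX_i^\top\theta(U_i)$ are therefore independent and identically distributed, with mean $\bar r$ and second moment at most $\mathbb Ew_i^2$.

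The terms $w_i\epsilon_i$, taken in order of observation, are martingale differences. Their sum has second moment at most $n\mathbb Ew_1^2$. By the triangle inequality in $L^2$, the root mean square distance between the block estimate and $\bar r$ is at most

$$2\operatorname{sd}(\alpha)\sqrt{|\mu|/n}\le\operatorname{sd}(\alpha)/2 .$$

By Markov's inequality, each block misses $\bar r$ by more than $\operatorname{sd}(\alpha)$ with conditional probability at most $1/4$. The median can miss by that much only if at least $M/2$ blocks do. The Azuma–Hoeffding inequality bounds this probability by $\exp(-2M/16)=e^{-M/8}$. ∎

### A.2. Proofs of Propositions 1 and 2

*Proposition 1.* If (2) is infeasible, then $y$ is outside the span of the cards in the support of $\mu$. Taking $v_{\mathcal C}=v$ orthogonal to that span shows that the supremum is infinite.

Otherwise, write the objective of (2) as

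$$\max_{p,\zeta}\ \sum_{\mathcal C,x}\alpha(\mathcal C,x)\big(x^\top p_{\mathcal C}+\zeta(\mathcal C,x)\big).$$

The maximum is over $\|p_{\mathcal C}\|\le L\omega(\mathcal B,\mathcal C)$ and over $\zeta$ on the support of $\mu$ with $\sum\mu\zeta^2\le1$. This set is compact and convex, and the expression is bilinear. The minimax theorem therefore allows us to minimize over $\alpha$ first.

A linear function is bounded below on the affine set $\{\sum\alpha(\mathcal C,x)x=y\}$ exactly when its coefficients have the form $x^\top v$ for some $v$. Its value on that set is then $y^\top v$. In our case the condition is $\zeta(\mathcal C,x)=x^\top(v-p_{\mathcal C})$ on the support of $\mu$. Substituting $v_{\mathcal C}=v-p_{\mathcal C}$ gives (3). ∎

*Proposition 2.* Fix $u\in\mathcal B$. If $\Delta(z;u)\le\varepsilon^L$, then $\hat r(z'-z,\mathcal B)\le\varepsilon^L+e_l$ for all active $z'\ne z$, so $z$ survives. The card $z^*(u)$ is active by (5). Hence any other survivor $z$ satisfies

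$$\Delta(z;u)\le\hat r(z^*(u)-z,\mathcal B)+e_l\le\varepsilon^L+2e_l=\varepsilon^L+2^{-l-1}.\qquad∎$$

### A.3. Proof of Theorem 2

For an open leaf $\mathcal B$, a direction $y\in\mathcal Y(\hat{\mathcal Z}(\mathcal B))$, and vectors satisfying (3), the splitting rule (6) gives

$$|y^\top(v-v_{\mathcal B})|\le e_l/2. \tag{10}$$

**Step 1: Problem (7) has a solution.** For each open leaf, let $\rho_{\mathcal B}=\rho(\mathcal Y(\hat{\mathcal Z}(\mathcal B)))$, with optimal design $\lambda^{\mathcal B}$. Set $\mu(\mathcal B,x)=4e_l^{-2}\rho_{\mathcal B}\lambda_x^{\mathcal B}$ on open leaves and zero elsewhere. Then (3) implies $y^\top v_{\mathcal B}\le e_l/2$. By (10) and Proposition 1, this allocation is feasible.

Extend $\alpha^2/\mu$ to $\mu=0$ by the value $0$ if $\alpha=0$ and $\infty$ otherwise. This function is lower semicontinuous. Feasible allocations of bounded mass, together with their weights, therefore form a compact set. The minimum in (7) is attained, and

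$$|\mu_l|\le4e_l^{-2}\sum_{\mathcal B\text{ open}}\rho_{\mathcal B}. \tag{11}$$

**Step 2: Correctness.** Let $\mathcal E$ be the event that, in every epoch $l$, all estimates used in (4) are accurate to $e_l$ throughout their leaves. Apply Theorem 1 conditionally on the earlier epochs. A union bound gives $\mathbb P(\mathcal E^c)\le\sum_{l\ge-1}\delta_l<\delta$. We work on $\mathcal E$ from now on.

All gaps are at most two, so (5) holds for $l=-1$. Splitting preserves (5). By Proposition 2, it holds for every leaf that is open at the start of any epoch $l$.

A leaf that closes with one card thus holds the best card, and no other card is within $\varepsilon^L$ of it. A leaf that closes under the second rule holds at most $K$ cards, each with gap at most $\varepsilon^L+2^{-l}\le\varepsilon^H$. In both cases its set is optimal for all its users. This proves soundness.

If $\gamma>0$ and $l=\bar l+1$, then $2^{-l}<\gamma$. Hence $|\mathcal S_l^*(u)|\le K$ for all $u$ and $2^{-l}\le\varepsilon^H-\varepsilon^L$, so every leaf closes.

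**Step 3: Part I.** Consider a leaf of depth $J\ge1$ in epoch $l$. Its parent violated (6) in some epoch $j\le l$. By (5), $LD_j2^{1-J}>2^{-j-3}$, so

$$2^{qJ}\le\tilde m_l. \tag{12}$$

It follows that $o_l\le\tilde m_l$. Also $\rho_{\mathcal B}\le\bar\rho_l$ by (5). Now (11) gives $|\mu_l|\le4e_l^{-2}\tilde m_l\bar\rho_l$.

**Step 4: Part II.** Give the root mass one, and let each internal node divide its mass equally among its children. The resulting measure $\nu$ gives mass at least $2^{-qk}$ to every node of depth $k$.

Let $\lambda^1$ attain $\Gamma(\mathcal Y_l)$ and let $\lambda^2$ attain $\rho(\mathcal Y_l)$. Define

$$\mu(\mathcal C,x)=\nu(\mathcal C)(A_1\lambda^1_x+A_2\lambda^2_x),\qquad A_1=\frac{64(32L)^q\Gamma(\mathcal Y_l)}{e_l^{q+2}},\qquad A_2=\frac{16\rho(\mathcal Y_l)}{e_l^2}.$$

We show that $\mu$ is feasible. Fix an open leaf $\mathcal B$ of depth $J$, a direction $y\in\mathcal Y(\hat{\mathcal Z}(\mathcal B))\subseteq\mathcal Y_l$, and vectors satisfying (3). Put

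$$\bar v=\sum_{\mathcal C}\nu(\mathcal C)v_{\mathcal C},\qquad w_{\mathcal C}=v_{\mathcal C}-\bar v .$$

Jensen's inequality gives $\|\bar v\|^2_{V(\lambda^2)}\le1/A_2$, so $y^\top\bar v\le e_l/4$. Centering does not increase a second moment, so

$$\sum_{\mathcal C}\nu(\mathcal C)\|w_{\mathcal C}\|^2_{V(\lambda^1)}\le1/A_1. \tag{13}$$

By (3), $\|w_{\mathcal C}-w_{\mathcal B}\|\le2L\omega(\mathcal B,\mathcal C)\le2L$. Averaging over $\mathcal C$ shows that $\|w_{\mathcal B}\|\le2L$.

Fix $\sigma$ with $a:=\|\Pi_{\lambda^1}(\sigma)w_{\mathcal B}\|>0$. Choose the integer $k$ with $a/(8L)<2^{-k}\le a/(4L)$. Since $a\le2L$, we have $k\ge1$. Let $\mathcal B'$ be the ancestor of $\mathcal B$ at depth $\min\{k,J\}$.

Every leaf $\mathcal C$ under $\mathcal B'$ satisfies $\|w_{\mathcal C}-w_{\mathcal B}\|\le a/2$. For $k\le J$, this follows from $\omega(\mathcal B,\mathcal C)\le2^{-k}$. For $k>J$, the only such leaf is $\mathcal B$. Since $\nu(\mathcal B')\ge2^{-qk}$,

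$$\sum_{\mathcal C}\nu(\mathcal C)\|\Pi_{\lambda^1}(\sigma)w_{\mathcal C}\|^2\ge2^{-qk}\frac{a^2}{4}\ge\frac{a^{q+2}}{4(8L)^q}.$$

Integrating over $\sigma$ and using (8) and (13) gives $E_{\lambda^1}(w_{\mathcal B})\le4(8L)^q/A_1$. By Definition 3, $|y^\top w_{\mathcal B}|^{q+2}\le(e_l/4)^{q+2}$. Together with (10),

$$y^\top v=y^\top(v-v_{\mathcal B})+y^\top\bar v+y^\top w_{\mathcal B}\le e_l .$$

Thus $\mu$ is feasible and $|\mu_l|\le A_1+A_2$.

**Step 5: Summation.** Epoch $l$ uses $M_l\lceil16|\mu_l|\rceil$ samples, which gives the stated sum. For $l\le\bar l$, we have $\tilde m_l\le(1+32L\beta/\gamma)^q$ and hence $M_l\le C_q\Lambda$. Using $\mathcal Y_l\subseteq\mathcal Y(\mathcal Z)$ and summing the geometric series in Part II proves (9). ∎

### A.4. Properties of the Design Value

**Lemma 1 (Truncation).** *Fix $\lambda$ and $v$, and let $a(\sigma)=\|\Pi_\lambda(\sigma)v\|$. For every $s>0$, there is a vector $v^s$, equal to zero if $s\ge\|v\|$, such that*

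$$\|v^s-v\|\le s,\qquad \|v^s\|^2_{V(\lambda)}\le\int_0^\infty a(\sigma)^2\,\mathbf 1\{a(\sigma)>s\}\,d\sigma .$$

*Proof.* The case $s\ge\|v\|$ is immediate. Otherwise, note that $a$ is nonincreasing, right-continuous, and eventually zero. Let $\sigma_s=\min\{\sigma\ge0:a(\sigma)\le s\}$ and $v^s=v-\Pi_\lambda(\sigma_s)v$. Then $\|v^s-v\|=a(\sigma_s)\le s$.

For $\sigma\ge\sigma_s$, we have $\Pi_\lambda(\sigma)v^s=0$. For $\sigma<\sigma_s$, we have $\|\Pi_\lambda(\sigma)v^s\|\le a(\sigma)$ and $a(\sigma)>s$. Now apply (8). ∎

*Proof of Proposition 3.* Let $\lambda$ attain $\rho(\mathcal Y)$, and suppose that $y^\top v\ne0$. Lemma 1 with $s=|y^\top v|/(2D)$ gives

$$\tfrac14(y^\top v)^2\le(y^\top v^s)^2\le\rho(\mathcal Y)\,s^{-q}E_\lambda(v).$$

Substituting the value of $s$ proves the claim. ∎

*Verification of the examples.* Suppose that $V(\lambda)$ is diagonal with entries $\sigma_j$. Then $E_\lambda(v)\ge\sigma_j|v_j|^{q+2}$ for each $j$, with equality if $v$ is a multiple of $\mathbf e_j$.

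In Example 1, $\rho=\min_\lambda\max_{i\ne j}(1/\lambda_i+1/\lambda_j)=2d$. Let $\Sigma=\sum_ja_j^q$. The design $\lambda_j=a_j^q/\Sigma$ gives $|a_jv_j|^{q+2}\le\Sigma E_\lambda(v)$, so $\Gamma\le2^{q+2}\Sigma$. Conversely, every design has $\lambda_j\le a_j^q/\Sigma$ for some $j$. The vector $v=\mathbf e_j/a_j$ then has $\max_yy^\top v=1$ and $E_\lambda(v)\le1/\Sigma$, so $\Gamma\ge\Sigma$.

In Example 2, $\|\mathbf e_2\|^2_{V(\lambda)}=\eta^2$ for every design, so $\rho\ge b^2/\eta^2=b^{-q}$. The uniform design has $V(\lambda)=\operatorname{diag}(1,\eta^2)$. It gives $E_\lambda(v)\ge\max\{|v_1|,b|v_2|\}^{q+2}$, so $\Gamma\le2^{q+2}$.

### A.5. Proof of Theorem 3

We use standard change-of-measure facts (see Kaufmann et al. 2016). Consider a policy that acquires at most $n$ samples. Passed users carry no information about $\theta$, so the chain rule gives

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta+g})=\tfrac12\,\mathbb E_\theta\sum_{t\text{ acquired}}(X_t^\top g(U_t))^2. \tag{14}$$

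If an event has probabilities $p$ and $p'$ under two laws, their divergence is at least $p\log(1/p')-\log2$. If $p\ge1-\delta$ and $p'\le\delta$, it is also at least $\log(1/(2.4\delta))$.

The upper bound follows from (9). Indeed, for small $\varepsilon_0$ the middle term dominates and $\Lambda\le2\log(1/(\gamma\delta))$. We prove the lower bound in four steps.

**Step 1: A hard perturbation for each design.** Let $\mathcal G$ be the set of compactly supported maps $g:\mathbb R^q\to\mathbb R^d$ that are 3-Lipschitz with respect to $\|\cdot\|_\infty$ and satisfy $\max_{y\in\mathcal Y(\mathcal Z)}y^\top g(0)\ge1$.

Fix $\lambda$. By Definition 3 and homogeneity, there are $y\in\mathcal Y(\mathcal Z)$ and $v$ with $y^\top v=1$ and $E_\lambda(v)<2/\Gamma$. For $k\in\mathbb Z$, let $v_k$ be the vector of Lemma 1 at $s=2^{-k}$. Since $\sum_{k:2^{-k}<a}2^{-qk}\le2a^q$,

$$\sum_k2^{-qk}\|v_k\|^2_{V(\lambda)}\le2E_\lambda(v).$$

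Define $\phi(0)=v$ and $\phi(2^{-k})=v_k$, and interpolate linearly between consecutive powers of two. Because $\|v_k-v_{k+1}\|\le3\cdot2^{-k-1}$ and $v_k\to v$, the path $\phi$ is 3-Lipschitz. It vanishes for large arguments, so $g(u)=\phi(\|u\|_\infty)$ belongs to $\mathcal G$.

The vector $v_k$ contributes to $g(u)$ only if $\|u\|_\infty<2^{1-k}$, a set of volume $4^q2^{-qk}$. By convexity,

$$\int\|g(u)\|^2_{V(\lambda)}\,du\le2\cdot4^qE_\lambda(v)<I_0:=4^{q+1}/\Gamma .$$

**Step 2: A random perturbation that is hard for every card.** Associate with $g\in\mathcal G$ the vector $I(g)=(\int(x^\top g(u))^2du)_{x\in\mathcal X}$. Suppose that the convex hull of these vectors missed the open set $\{p:p_x<I_0\text{ for all }x\}$. A separating hyperplane would then give a distribution $\lambda$ with $\lambda^\top I(g)\ge I_0$ for all $g\in\mathcal G$, contradicting Step 1.

Hence there is a random map $G$, taking finitely many values in $\mathcal G$, with

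$$\mathbb E\int(x^\top G(u))^2du<I_0\quad\text{for every }x\in\mathcal X. \tag{15}$$

All its values vanish for $\|u\|_\infty\ge R$, for some $R>0$. The law of $G$ and the radius $R$ depend only on $\mathcal X$, $\mathcal Z$, and $q$.

**Step 3: The prior.** We first choose a baseline preference $\theta_0$.

- If $\varepsilon^L\le\varepsilon^H/2$, take $\theta_0=0$. Under $\theta_0+3\gamma G(0)$, some gap is at least $3\gamma>\varepsilon^H$.
- Otherwise $\mathcal Z$ is affinely independent. Fix $z_1\in\mathcal Z$ and $\vartheta$ with $(z_1-z)^\top\vartheta=1$ for all $z\ne z_1$, and take $\theta_0=\varepsilon^L\vartheta$. Each value of $G$ has $|(z_1-z)^\top G(0)|\ge1/2$ for some $z$. Change its sign if necessary to make this product positive, which preserves (15). Under $\theta_0+3\gamma G(0)$, some gap is then at least $\varepsilon^L+3\gamma/2>\varepsilon^H$.

In both cases, $\mathcal Z$ is the only optimal set under $\theta_0$, and it is not optimal under $\theta_0+3\gamma G(0)$.

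Let $h=9\gamma/L$. Divide $[0,1]^q$ into $m=\lfloor1/(4Rh)\rfloor^q$ equal cubes $Q_i$. For small $\varepsilon_0$, we have $m\ge\max\{3,\gamma^{-1/2}\}$. For each $i$, independently draw a fair bit $b_i$, a copy $G_i$ of $G$, and a point $c_i$ uniform on the concentric cube with half the side of $Q_i$. Set

$$f_i(u)=3\gamma\,G_i\big((u-c_i)/h\big),\qquad \theta=\theta_0+\sum_ib_if_i .$$

Each $f_i$ is $L$-Lipschitz and vanishes outside the interior $Q_i^\circ$. Cutting a line segment at the cube boundaries shows that $\theta$ is $L$-Lipschitz. Also $\sup_u\|\theta(u)\|=O(\varepsilon^H)$, so $\theta\in\mathcal F$ for small $\varepsilon_0$.

The density of $c_i$ is at most $2^qm$. By (15), every fixed $u$ and $x\in\mathcal X$ satisfy

$$\mathbb E(x^\top f_i(u))^2\le\chi\,\mathbf 1\{u\in Q_i^\circ\},\qquad \chi=9\gamma^2\,2^qm\,h^qI_0. \tag{16}$$

**Step 4: The information bound.** Let a policy have $N(\pi;\theta)\le n$ for all $\theta\in\mathcal F$. Halt it without output if it requests sample $n+1$. When it returns sets $S(\cdot)$, define $\hat b_i=\mathbf 1\{S(c_i)\ne\mathcal Z\}$. A correct output has $\hat b_i=b_i$ for all $i$.

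To obtain the logarithm, we use disjoint error events, as in the subset-selection lower bound of Kalyanakrishnan et al. (2012). Let $\mathcal E_i$ be the event that the policy returns an output with $\hat b_i=0$ and $\hat b_j=b_j$ for all $j\ne i$. Then $\mathbb P(\mathcal E_i\mid b_i=0)\ge3/4$. Put $p_i=\mathbb P(\mathcal E_i\mid b_i=1)$. The events $\mathcal E_i\cap\{b_i=1\}$ are disjoint and each implies an error, so $\sum_ip_i\le2\delta$.

Consider the joint law of the policy's history and all prior variables except $b_i$. These determine $\mathcal E_i$. We compare this law given $b_i=0$ with the law given $b_i=1$.

Given $b_i=0$, the history is independent of $f_i$. Let $N_i$ count the samples in $Q_i^\circ$. By (14) and (16), the divergence between the two laws is at most

$$\tfrac\chi2\,\mathbb E[N_i\mid b_i=0]\le\chi\,\mathbb EN_i .$$

It is also at least $\frac34\log(1/p_i)-\log2$. Summing over $i$ and applying Jensen's inequality gives

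$$\chi n\ge m\Big(\frac34\log\frac m{2\delta}-\log2\Big)\ge\frac m4\log\frac m\delta ,$$

where the last step uses $m/\delta\ge12$. Substituting $\chi$, $h$, and $I_0$, we obtain

$$n\ge\frac{\Gamma L^q}{144\cdot72^q\,\gamma^{q+2}}\log\frac m\delta\ge\frac{\Gamma L^q}{288\cdot72^q\,\gamma^{q+2}}\log\frac1{\gamma\delta}.\qquad∎$$

### A.6. Proof of Theorem 4

We convert the expected sampling pattern of any sound policy into a feasible solution of (7).

**Step 1: What a sound policy must measure.** Let $\pi$ be $\delta$-sound with $n=N(\pi;\theta)<\infty$. Halt it without output if it requests sample $n+1$. Let $\xi$ be the expected counting measure of its samples on $\mathcal U\times\mathcal X$ under $\theta$, divided by $2\log(1/(2.4\delta))$. Thus $|\xi|\le n/(2\log(1/(2.4\delta)))$.

Suppose that $2g\in\mathcal F$ and that, for some $u$ and $z$,

$$|(z-z^*(u))^\top g(u)|>\varepsilon^H+\Delta(z;u). \tag{17}$$

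We claim that

$$\int(x^\top g(u'))^2\,d\xi(u',x)\ge1. \tag{18}$$

Replace $g$ by $-g$ if necessary. Then $\theta+g\in\mathcal F$, and under this instance $z$ beats $z^*(u)$ at $u$ by more than $\varepsilon^H$. The event that the policy returns a set for $u$ containing $z^*(u)$ has probability at least $1-\delta$ under $\theta$ and at most $\delta$ under $\theta+g$. The claim follows from (14).

**Step 2: The allocation.** Work on the event $\mathcal E$ of Appendix A.3. Fix an epoch $l\le\bar l$ and its tree after splitting. Put $A=48\kappa$ and $\rho_0=\rho(\mathcal X\cup\mathcal Z)$, with optimal design $\lambda^0$. Let $k_0$ be the least nonnegative integer with $2^{k_0}\ge8AL\beta$.

For a node $\mathcal N$ of depth $k$, let $\mathcal N^+$ be the set of users within sup-norm distance $12A2^{-k}$ of $\mathcal N$. Define

$$\mu_{\mathcal N}(x)=2A^2\xi(\mathcal N^+\times\{x\})+16A^2\rho_0\lambda^0_x\,\mathbf 1\{k\le k_0\}.$$

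Choose any leaf $\mathcal C(\mathcal N)$ under $\mathcal N$ and place the mass $\mu_{\mathcal N}$ on it. Let $\mu$ be the sum of these masses over all nodes.

At each depth, a user belongs to at most $(24A+2)^q$ of the sets $\mathcal N^+$. By (12), the tree has $O(\Lambda_0)$ levels. It has at most $2\cdot2^{qk_0}\le2(16A(1+L\beta))^q$ nodes of depth at most $k_0$. Therefore

$$|\mu|\le C_q\kappa^{q+2}\big[\Lambda_0|\xi|+\rho_0(1+L\beta)^q\big]. \tag{19}$$

**Step 3: Feasibility.** Suppose that $\mu$ is infeasible in (7). By Proposition 1, there are an open leaf $\mathcal B$, active cards $z,z'$, and vectors satisfying (3) with $(z-z')^\top v>e_l$.

Let $\mathcal B_0,\dots,\mathcal B_J=\mathcal B$ be the path from the root, and put $v_k=v_{\mathcal C(\mathcal B_k)}$. Then

$$\|v_k-v\|\le L2^{-k},\qquad \sum_{k=0}^J\sum_x\mu_{\mathcal B_k}(x)(x^\top v_k)^2\le1. \tag{20}$$

For $k\le\min\{k_0,J\}$, the $\lambda^0$ term in (20) gives $|x^\top v_k|\le1/(4A)$ for all $x\in\mathcal X\cup\mathcal Z$. For $k_0<k\le J$, we have $\|v_k-v_{k_0}\|\le2L2^{-k_0}\le1/(4A\beta)$. Thus $|x^\top v_k|\le1/(2A)$ for all these cards and all $k\le J$.

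Define $\phi(2^{-k})=v_k$ for $0\le k\le J$. Interpolate linearly, and keep $\phi$ constant on $[0,2^{-J}]$ and on $[1,\infty)$. By (20), $\phi$ is $3L$-Lipschitz. Fix $u\in\mathcal B$ and set

$$g(u')=A\,\phi\big(\|u'-u\|_\infty/(6A)\big).$$

This map is $(L/2)$-Lipschitz, and $|x^\top g(u')|\le1/2$ for all cards. Hence $2g\in\mathcal F$.

We next check (17). We have $g(u)=Av_J=Av_{\mathcal B}$, so (10) gives $(z-z')^\top g(u)>Ae_l/2$. One of the two cards, call it $z''$, therefore satisfies

$$|(z''-z^*(u))^\top g(u)|>Ae_l/4=3\kappa2^{-l}.$$

On the other hand, (5), $\gamma\le2^{-l}$, and $\kappa\ge1$ give

$$\varepsilon^H+\Delta(z'';u)\le2\kappa\gamma+2^{-l}\le3\kappa2^{-l}.$$

So (17) holds, and with it (18).

However, $g(u')/A$ is a convex combination of the vectors $v_k$. For $k\ge1$, the vector $v_k$ has positive weight only if $\|u'-u\|_\infty<12A2^{-k}$, which implies $u'\in\mathcal B_k^+$. Also $\mathcal B_0^+=\mathcal U$. Convexity and (20) give

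$$\int(x^\top g(u'))^2\,d\xi\le A^2\sum_{k=0}^J\sum_x\xi(\mathcal B_k^+\times\{x\})(x^\top v_k)^2\le\tfrac12 .$$

This contradicts (18). Hence $\mu$ is feasible, and $|\mu_l|$ obeys the bound (19).

**Step 4: Summation.** There are $O(\Lambda_0)$ epochs, and each uses at most $C_q\Lambda(1+|\mu_l|)$ samples. We have $\rho_0\ge1$. For $\delta\le1/4$, we also have $\Lambda/\log(1/(2.4\delta))=O(\Lambda_0)$. Thus (19) gives the stated bound with $n$ in place of $N^*(\theta)$. The event $\mathcal E$ does not depend on $\pi$, so we may take the infimum over $\pi$. ∎

## Endnotes

¹ The bound of Cao and Leng (2025) does not depend on $\mathcal D$, so we read it as counting the samples collected for the bins, rather than the time spent waiting for rare users. Remark 2 treats the count of all arrivals.

² They write $d_u$, $d_p$, and $\beta_{\mathcal X}$ for our $q$, $d$, and $\beta$. Their preference divergence condition bounds the variation of $\theta$ on a bin by $L_\Theta$ times its diameter. Rescaling a root box of diameter $\beta_{\mathcal U}$ to the unit cube gives Assumption 2 with $L=L_\Theta\beta_{\mathcal U}$. Their all-user guarantee also requires this constant to be known.

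³ Their sum starts at $l=1$. Ours includes two initial epochs because gaps can be as large as two.

⁴ The proofs use only that shifting the noise by $s$, with $|s|\le1$, costs at most a constant times $s^2$ in divergence. They therefore also apply, with other constants, to the density proportional to $\exp(-t^4)$. That density meets the additional tail condition that Cao and Leng (2025) place on the squared noise.
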